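# Deep Belief Networks of width 2n are compact simulators of shallow networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Deep Belief Networks, Width-Depth Trade-offs, Entropy

## Abstract

Deep Belief Networks (DBN) with $n$ units per layer can approximate any distribution on $n$ bits, given exponentially many layers. Starting from Le Roux and Bengio (2010), we ask how wide a deep network must be in order to be small whenever some shallow network is. We show that $n$ plus the entropy of the target, hence at most $2n$, suffices to simulate any directed belief network of bounded depth at polynomial cost. For a smooth activation function arbitrarily close to the logistic one, we prove that this width is also necessary to leading order. We then show that width $n$ is enough for Restricted Boltzmann Machines whose Gibbs sampler mixes rapidly, and for shallow classifiers.

## 1 Introduction

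A sigmoidal belief network (Neal, 1992) generates a binary vector by passing a random state through a sequence of layers. In a Deep Belief Network (Hinton *et al.*, 2006), the first state comes from a Restricted Boltzmann Machine (RBM). Each layer sees only the previous one, so the width limits what the network remembers while it builds a sample.

Very little memory is needed for universality. Sutskever and Hinton (2008) approximated all distributions on $\{0,1\}^n$ with layers of size $n+1$. Le Roux and Bengio (2010) used layers of size $n$ and Gray codes to match the size of the universal RBMs known at the time. Montúfar and Ay (2011) roughly halved the depth, Merkh and Montúfar (2022) traded width against depth for conditional distributions, and Smirnov (2026) obtained exact representations. These theorems concern the hardest targets, for which every architecture is exponentially large. Le Roux and Bengio closed their paper by asking which architecture is preferable when parameters are limited. This calls for a comparison target by target: if a small shallow network generates a distribution, does a small deep and narrow one generate it too?

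We find that the answer is governed by the entropy $H\le n$ of the target, measured as the logarithm of its effective support size. If a directed network with $d$ layers, $s$ units and arbitrary real weights generates $p$, then for every $0\le k\le H$ there is a DBN of

$$\text{width } n+k \qquad\text{and}\qquad \text{depth } 2^{H-k}\,(s/\varepsilon)^{O(d)}$$

within $3\varepsilon$ of $p$ (Theorem 2). In particular, **width $2n$ simulates every directed network of bounded depth with polynomially many parameters**, however wide that network is.

We also prove a converse. There is a smooth activation function, as close as we like to the logistic one, for which the width needed for polynomial depth is asymptotically $(1+\theta)n$ on targets of entropy $\theta n$ (Theorem 4). For a second such function, going from width $2n$ to width $(2-\delta)n$ raises the depth from polynomial to $2^{\Omega(n)}$. These lower bounds are unconditional and allow arbitrary weights. Their activation functions are not monotone, and we do not prove them for the logistic function itself. Doing so would separate PP from L/poly (Proposition 1).

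Two other shallow models need no extra width. An RBM is simulated at width $n$ with depth polynomial in its size and in the relaxation time of its Gibbs sampler (Theorem 5). Boolean formulas and threshold networks of bounded depth are computed exactly at width $n$ and polynomial depth (Theorem 6), where the bound of Le Roux and Bengio (2010) is $2^{n-1}+1$ layers.

The closest simulation theorem is that of Vardi *et al.* (2022), who replace width by depth in ReLU networks. Their real-valued units each carry many bits, which binary units cannot do. The closest lower bound is that of Cook *et al.* (2025), who show under cryptographic assumptions that some simple *functions* cannot be computed in place. A generative network has more freedom: it receives no input, may produce its distribution by any method, and rewrites its whole state at once. Chattopadhyay *et al.* (2022) study the memory of samplers whose output is not counted as memory.

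## 2 Deep Belief Nets

An *activation function* is a continuous map $\varphi:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$, so it is sigmoidal in the sense of Cybenko (1989). The standard choice is the logistic function $\mathrm{sigm}(a)=1/(1+e^{-a})$.

A network has binary layers $\mathbf h^\ell,\dots,\mathbf h^0$, with $\mathbf h^0=\mathbf x\in\{0,1\}^n$ visible. The units of a directed layer are independent given the layer above, with

$$P(h^i_u=1\mid \mathbf h^{i+1})=\varphi\Big(b^i_u+\sum_v W^i_{uv}h^{i+1}_v\Big).\tag{1}$$

The argument of $\varphi$ is the *input* of the unit. In a *directed network*, the top units are independent. In a *DBN*, the top two layers form an ordinary RBM and the others obey eq. 1. The *depth* is the number of layers, and the *width* is the size of the largest layer.

Distances between distributions are in total variation, and $\log$ is in base 2. Our notion of entropy is the smooth max-entropy

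$$H_\varepsilon(p)=\log\min\{|S|:\ p(S)\ge1-\varepsilon\}\le n.$$

We also need to know how precisely inputs must be computed. Consider the $2^{2\rho+1}$ multiples of $2^{-\rho}$ in $[-2^\rho,2^\rho)$. Let $[a]_\rho$ be the largest one not exceeding $a$, or $-2^\rho$ if there is none. The *resolution* $\rho_\varphi(j)$ is the least integer $\rho\ge j$ such that

$$|\varphi(a)-\varphi([a]_\rho)|\le2^{-j}\quad\text{for all }a.\tag{2}$$

It is always finite, and $\rho_{\mathrm{sigm}}(j)=j$.

## 3 Seeded Deep Belief Network

### 3.1 Overview

A narrow network cannot hold a wide hidden layer. It can recompute a hidden unit whenever that unit is needed, but must obtain the same value each time. We proceed as follows:

- Derive the noise of all units from one seed of about $H$ bits. This uses pairwise independent sampling (Chor and Goldreich, 1989). See Dubrov and Ishai (2006) for the general problem of shortening a sampler's seed.
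- Recompute units recursively from the seed, as in the simulation of depth by space (Borodin, 1977).
- Store $k$ bits of the seed, and let the others be determined by the depth at which the sample is written. This is the probability sharing of Sutskever and Hinton (2008), applied to parts of the seed.

### 3.2 Using layers as instructions

A *program* acts on one-bit registers through a fixed list of instructions. Each instruction overwrites one register:

- A *gate* writes a constant, or a copy, negation, AND or OR of at most two other registers.
- A *draw* writes a fresh random bit, equal to 1 with probability $\varphi(a)$, where $a$ is affine in the other registers. A *coin* is a draw with constant probability.

Gates are threshold functions, and so is the copying of an untouched register. An instruction on $w$ registers is therefore the limit of a layer of width $w$ as weights grow. We treat such limits as layers, since our final error bounds leave room to make the weights finite. The first directed layer sets the initial state and ignores the top RBM.

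**Lemma 1.** *A threshold function of $t\ge2$ bits can be evaluated with $O(\log t)$ registers and $t^{O(1)}$ gates, making $t^{O(1)}$ requests for single arguments in a fixed order.*

*Proof.* Every threshold function of $t$ bits has integer weights and threshold of $O(t\log t)$ binary digits (Muroga, 1971). After negating some arguments, a nonconstant one reads $\sum_i w_ix_i\ge w_0$, with $0\le w_i<2^N$, $w_0\ge1$ and $N=O(t\log t)$. Add the $t+1$ numbers $2^N-w_0,w_1x_1,\dots,w_tx_t$ column by column, keeping only the carry. The counter never exceeds $2t+1$, and the inequality holds exactly when the last carry is nonzero. □

A *face* of the cube is a set obtained by fixing some coordinates. The first two operations below are versions of Theorems 5 and 1 of Le Roux and Bengio (2010).

**Lemma 2.** *Let $\varphi=\mathrm{sigm}$ and let $Q$ be a face of $\{0,1\}^n$. Layers of width $n$ can act on $Q$ in the following ways, leaving all other vectors unchanged:*

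1. *(jump) overwrite given coordinates by given constants, in one layer;*
2. *(flip) if $Q$ fixes $h_i=0$, set $h_i$ to 1 with a given probability $q$, in one layer;*
3. *run $T$ gates and coins whose registers are free coordinates of $Q$, in $O(T)$ layers.*

*Moreover, $O(K)$ layers of width $n$ generate any distribution supported on $K$ vectors.*

*Proof.* The Hamming distance $D(\mathbf h)$ to $Q$ is affine. To set $h_i$ to 1 on $Q$, use the test $(n+1)h_i-D(\mathbf h)+\frac12>0$. Setting it to 0 is symmetric. For a flip, use the input $\lambda((n+1)h_i-D(\mathbf h))+\mathrm{sigm}^{-1}(q)$ and let $\lambda\to\infty$. A gate takes at most four jumps, one for each value of its arguments. A coin takes a jump and a flip.

For the last claim, start at $\mathbf 0$ and let $\mathbf e$ be a neighbor. For each support point $\mathbf y\notin\{\mathbf 0,\mathbf e\}$, flip its mass from $\mathbf 0$ to $\mathbf e$ and jump from $\mathbf e$ to $\mathbf y$. A final flip gives $\mathbf e$ its own mass. □

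### 3.3 Short Seeds

Let $p$ be generated by a directed network with $d$ layers and $s\ge2$ units, visible units included. Fix $0<\varepsilon<1/2$ and put

$$H=\lceil H_\varepsilon(p)\rceil,\qquad j=\lceil\log(8s/\varepsilon)\rceil,\qquad m=H+2\lceil\log(1/\varepsilon)\rceil.$$

Give each unit $v$ a number $U_v\in\{0,2^{-j},\dots,1-2^{-j}\}$. Going down the layers, set $v$ to 1 when $U_v<\varphi(a_v)$, where $a_v$ is its input. The visible vector is then a function $\Phi(U)$ of $sj$ bits. Call $U$ *safe* if $|U_v-\varphi(a_v)|>2^{1-j}$ for all $v$.

**Lemma 3.** *There is a map $z\mapsto U(z)$ on $\{0,1\}^m$, affine over $\mathbb F_2$, with the following property. For uniform $z$, the distance from the law of $\Phi(U(z))$ to $p$, plus the probability that $U(z)$ is unsafe, is at most $19\varepsilon/8$.*

*Proof.* First let $U$ be uniform. Each firing probability changes by at most $2^{-j}$, so the law $q$ of $\Phi(U)$ is within $\varepsilon/8$ of $p$. Since $U_v$ is independent of $a_v$, the probability that $U$ is unsafe is at most $5s2^{-j}\le5\varepsilon/8$.

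Now choose the affine map uniformly, and let $\hat q$ be the resulting law. The vectors $U(z)$ are uniform and pairwise independent. Hence, for each $\mathbf y$,

$$\mathbb E|\hat q(\mathbf y)-q(\mathbf y)|\le\min\Big\{\sqrt{q(\mathbf y)2^{-m}},\ 2q(\mathbf y)\Big\}.$$

Take $S$ with $|S|\le2^H$ and $p(S)\ge1-\varepsilon$. By Cauchy–Schwarz, the sum of these terms over $S$ is at most $2^{(H-m)/2}\le\varepsilon$. The sum outside $S$ is at most $9\varepsilon/4$. So the expected distance from $\hat q$ to $q$ is at most $13\varepsilon/8$.

The expected fraction of unsafe seeds is at most $5\varepsilon/8$. Some map makes the sum of these two quantities at most $18\varepsilon/8$, and the distance from $q$ to $p$ adds at most $\varepsilon/8$. □

### 3.4 Stored and Shared Seeds

**Theorem 1.** *In the setting of section 3.3, let $\varphi$ be any activation function and $\rho=\rho_\varphi(j)$. For every integer $0\le k\le H$, some DBN with activation $\varphi$, width $n+k+O(d\rho)$ and depth $2^{H-k}(s\rho)^{O(d)}\varepsilon^{-O(1)}$ is within $3\varepsilon$ of $p$.*

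*Proof.* Suppose that $k$ bits of $z$ are held in registers and that the others are constants of the program. The following subroutine evaluates a unit $v$.

- Find the $2\rho+1$ digits that index $[a_v]_\rho$, by binary search. Each comparison of $a_v$ with a trial value is a threshold function of the parents of $v$ and of those digits. Evaluate it by Lemma 1, answering each request for a parent by a recursive call.
- Compute the digits of $U_v(z)$, which are affine functions of $z$ over $\mathbb F_2$.
- Make $M$ draws with probability $\varphi([a_v]_\rho)$, and return 1 if more than $MU_v$ succeed. These draws are allowed because $[a_v]_\rho$ is affine in its digits.

Suppose $U(z)$ is safe and the recursive calls are correct. Then $\varphi([a_v]_\rho)$ lies on the same side of $U_v$ as $\varphi(a_v)$, at distance more than $2^{-j}$. By Hoeffding's inequality, the call fails with probability at most $\exp(-2M4^{-j})$.

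Evaluating all visible units takes $N=(s\rho)^{O(d)}$ calls, independently of $M$. Let $M$ be the least power of two above $4^j\ln(2N/\varepsilon)$. For a safe seed, the probability of any failure is then at most $\varepsilon/2$. Since $d\le s\le2^j$ and $j\le\rho$, we have $\log M=O(\rho)$. Each level of the recursion thus needs $O(\rho)$ registers, and the unrolled program has $(s\rho)^{O(d)}\varepsilon^{-O(1)}$ instructions.

To generate a sample, toss $k$ fair coins and keep them. Then go through $R=2^{m-k}$ stages, one for each value of the other seed bits. At stage $i$, a run that has not yet been selected is selected with probability $1/(R-i+1)$. Two flags record whether the run was selected earlier and whether it is selected now. Each stage evaluates the visible units, and copies the results to $n$ output registers only if the run is selected now. The last layer retains the output registers.

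Every run is selected at exactly one stage, which is uniform and independent of the stored bits. Only failures at that stage matter. By Lemma 3, the total error is at most $19\varepsilon/8+\varepsilon/2<3\varepsilon$. Finally, $R\le4\cdot2^{H-k}/\varepsilon^2$. □

For logistic units, the additional registers can be paid for in depth.

**Theorem 2** (Compact simulation)**.** *Let $p$ be generated by a directed logistic network with $d$ layers, $s\ge2$ units and arbitrary real weights. Let $0<\varepsilon<1/2$ and $H=\lceil H_\varepsilon(p)\rceil$. For every integer $0\le k\le H$, some logistic DBN of width at most $n+k$ and depth $2^{H-k}(s/\varepsilon)^{O(d)}$ is within $3\varepsilon$ of $p$. In particular, width $2n$ and depth $(s/\varepsilon)^{O(d)}$ always suffice.*

*Proof.* Theorem 1 uses at most $c=O(d\log(s/\varepsilon))$ registers beyond $n+k$, and $2^c=(s/\varepsilon)^{O(d)}$. If $k\ge c$, apply it with $k-c$ in place of $k$. If $k<c$, condition $p$ on a set of at most $2^H$ vectors with mass at least $1-\varepsilon$. Lemma 2 generates this distribution at width $n$ with $O(2^H)\le O(2^{H-k}2^c)$ layers. □

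## 4 Necessity of the Seed

### 4.1 Overview

Our construction holds the seed and the sample at the same time. We now give targets for which every network of moderate depth must hold nearly as much.

The seed is cut into blocks, and every pair of blocks contributes to every visible bit through a random table. Consider the first layer at which some block is used for the last time. The state there must account for that block's contribution, which is worth about $n$ bits. It must also nearly determine the other blocks, which are still to be used. The proof has to establish this for networks that need not represent the seed explicitly, and whose weights may depend on the table in any way.

### 4.2 Activation functions and targets

We place the tables in the activation function. Storing information there is an idea of Maiorov and Pinkus (1999), and here it plays the role of a random oracle.

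Fix a smooth $\beta:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$, with $\beta(1/2)=1$ and $|\beta'|\le3$. Fix $0<\alpha\le1/4$ and one of the two sequences

$$\alpha_r=\alpha2^{-\sqrt r}\qquad\text{or}\qquad\alpha_r=\alpha/r.$$

For each $r\ge1$, let $g_r$ be a table of $2^r$ fair bits, all independent. Define

$$\varphi(a)=\mathrm{sigm}(a)+\sum_{r\ge1}\alpha_r\sum_{e=0}^{2^r-1}g_r(e)\,\beta\big(2^r(a+r+1)-e\big).\tag{3}$$

Entry $e$ of $g_r$ controls a bump on the $e$-th of $2^r$ cells of $(-r-1,-r)$. All cells are disjoint, so $\varphi$ is a smooth activation function within $\alpha$ of $\mathrm{sigm}$.

If $\alpha_R\le2^{-j-1}$, then eq. 2 holds with $\rho=R+j+1$, whatever the tables. Indeed, the terms with $r>R$ add up to a value in $[0,2^{-j-1}]$. The rest of $\varphi$ is $2^R$-Lipschitz and equals $\mathrm{sigm}$ outside $(-R-1,-1)$. We may take $R=j^2$ for the first sequence and $R=2^j$ for the second.

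Now fix $0<\delta<\theta\le1$, and integers $b=b(n)$ with $b/\log n\to\infty$ and $b\le\delta\theta n/24$ for large $n$. In the rest of this section,

$$B=\lfloor\theta n/b\rfloor-1,\quad H=Bb,\quad r=2b+3\lceil\log n\rceil,\quad w=\lfloor(1+\theta-\delta)n\rfloor,\quad\Lambda=2^{\delta b/20}.$$

Note that $n=\Lambda^{o(1)}$ and $H\le n-b$. Write $g=g_r$, with addresses obtained by concatenating binary strings. For $z=(z_1,\dots,z_B)$ with $z_i\in\{0,1\}^b$, define

$$G_l(z)=\bigoplus_{i<i'}g(l,i,i',z_i,z_{i'}),\qquad1\le l\le n.\tag{4}$$

Let $Z$ be uniform. A directed network with five layers generates $G(Z)$ approximately:

- The first layer holds $Z$.
- For each $(l,i,i')$, the second has $M=\lceil2n/\alpha_r\rceil$ units. Their input is the center of the cell addressed in eq. 4, an affine function of $Z$.
- The third takes the OR of each group. It differs from the table entry with probability at most $e^{-2n}+Me^{-r}=n^{-\omega(1)}$.
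- The last two compute the parities, using $t\bmod2=\sum_{u\ge1}(-1)^{u+1}\mathbf 1_{t\ge u}$.

Call its distribution $p_n$. The network has $O(n^4/\alpha_r)$ units, and with large enough weights $p_n$ is within $n^{-\omega(1)}$ of the law of $G(Z)$. In particular, $H_{1/n}(p_n)\le\theta n$ for large $n$.

### 4.3 Weights that depend on the table

Consider DBNs of width at most $w$ and depth at most $\Lambda$. By adding idle units, and a copying layer if needed, we may assume that all hidden layers have $w$ units and that there are $L$ directed layers, with $1\le L\le\Lambda$. We first reduce to finitely many networks.

**Lemma 4.** *For large $n$, there is a family $\mathcal N$ of at most $2^{\Lambda^{2+o(1)}}$ such networks, chosen independently of the tables, such that every such network is within $1/n$ of a member of $\mathcal N$, whatever the tables.*

*Proof.* Let $j=\lceil\log(16n\Lambda w)\rceil$ and take $\rho\le\Lambda^{1+o(1)}$ from section 4.2. Call two networks of equal depth equivalent if they have the same roundings $[\cdot]_\rho$ of:

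- the input of each directed unit, for each state of the layer above;
- the natural logarithm of the probability of each joint state of the top RBM.

Treat the log-partition function as one more parameter. The class is then determined by the signs of $N\le\Lambda2^{O(w+\rho)}$ affine functions of $D=O(\Lambda w^2)$ parameters. There are at most $(2N+1)^D\le2^{\Lambda^{2+o(1)}}$ sign patterns. Choose one network from each class, for each depth.

In equivalent networks, firing probabilities differ by at most $2^{1-j}$, which contributes at most $1/(8n)$ to the distance. The two probabilities of an RBM state are either within a factor $\exp(2^{-\rho})$ of each other, or both below $\exp(1-2^\rho)$. There are $4^w$ states and $2^\rho\ge16n\Lambda w$, so the RBMs are at distance $o(1/n)$. □

A *block* is a pair $(i,u)$ with $1\le i\le B$ and $u\in\{0,1\}^b$. The blocks of $z$ are the pairs $(i,z_i)$. The entry $g(l,i,i',u,u')$ *touches* $(i,u)$ and $(i',u')$. Entries that never occur in eq. 4 touch nothing.

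A *predictor* is a randomized procedure that reads at most $q$ entries of $g$ and outputs a pair $(z,\mathbf y)$. Given a set $F$ of blocks, call coordinate $l$ *open* if some term of $G_l(z)$ was not read and touches a block outside $F$. A *$D$-success* means that $\mathbf y=G(z)$ and at least $D$ coordinates are open. Enlarging $F$ can only make this less likely.

The next lemma uses the method of repeated trials developed for random oracles with advice (Impagliazzo, 2011; Chung *et al.*, 2020). The set $F$ resembles the presampled set of Unruh (2007).

**Lemma 5.** *Fix a predictor, $D>0$ and an integer $K\ge1$. With probability at least $1-2^{-K}$ over $g$, there is a set $F$ of at most $K(2q+B)$ blocks for which a $D$-success has probability at most $2^{1-D}$.*

*Proof.* Run the predictor $K$ times on the same $g$, with independent randomness. After each run, also reveal the entries that occur in $G(z)$ for its output $z$. Let $F_k$ consist of the blocks touched by the reads of runs $1,\dots,k-1$, together with the blocks of their outputs. Judge run $k$ relative to $F_k$. Then $|F_k|\le K(2q+B)$, and entries revealed before run $k$ touch only blocks of $F_k$.

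Condition on everything revealed earlier, and on the randomness and reads of run $k$. Each open coordinate contains an unrevealed entry, and different coordinates use different entries. The open coordinates of $G(z)$ are therefore independent fair bits. It follows that all $K$ runs succeed with probability at most $2^{-DK}$, on average over $g$.

If no set $F$ as in the statement exists for $g$, then given $g$ all runs succeed with probability more than $2^{(1-D)K}$. By Markov's inequality, such tables have probability at most $2^{-K}$. □

### 4.4 The critical width

**Theorem 3.** *With probability one over the tables, the following holds for all large $n$. Every DBN with the activation function of eq. 3, width at most $(1+\theta-\delta)n$ and depth at most $2^{\delta b/20}$ is at distance at least $1-3/n$ from $p_n$.*

*Proof.* Condition on all tables except $g$. Number the directed layers of a network as steps $1,\dots,L$, from the top down. The *state at step $t$* is the value of the layer that feeds it. Sampling a unit requires at most one entry of $g$, so a step reads at most $w$ entries, determined by its state. A run reads at most $q=\lfloor\Lambda w\rfloor\le\Lambda^2$ entries. We say that a step touches the blocks touched by the entries it reads.

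With each network in $\mathcal N$, associate the following predictors. Each outputs the visible vector of its run as $\mathbf y$.

- $A_0$ runs the whole network and picks $z$ uniformly. We use $D=n$.
- $A_{t,\mathbf h}$ does the same, starting at step $t$ from state $\mathbf h$. We use $D=n$.
- $A_*$ picks $t$ and $\mathbf h$ uniformly and runs from there. For each $i$, it picks $z_i$ uniformly among the values $u$ for which $(i,u)$ was touched, or arbitrarily if there are none. We use $D_*=n-w/(B-1)$.

There are at most $2^{\Lambda^{2+o(1)}}$ predictors in all. Apply Lemma 5 with $K=\lceil\Lambda^3\rceil$. Its conclusion holds for all of them except with probability at most $2^{-n}$. By the Borel–Cantelli lemma, this is almost surely the case for all large $n$.

Fix such a table and a network in $\mathcal N$, with sets $F_0$, $F_{t,\mathbf h}$ and $F_*$. Add to $F_{t,\mathbf h}$ the at most $2w$ blocks touched by step $t$ from state $\mathbf h$. All these sets have size at most $\Lambda^5$.

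Suppose the network is within $1-1/n$ of the law of $G(Z)$. We can then couple a run with the uniform $Z$ so that the event $E$ that the output equals $G(Z)$ has probability at least $1/n$.

If the run touches every block of $Z$, consider the last step touching each block. Let $\tau$ be the earliest of these steps, $(i,Z_i)$ a block attaining it, and $\mathbf h_\tau$ the state at that step. We remove three cases from $E$, in order.

1. *$Z$ has a block in $F_0\cup F_*$.* This has probability at most $2\Lambda^52^{-b}$.

2. *Some block of $Z$ is never touched.* This block is outside $F_0$, so there is a $z$ that makes the run an $n$-success for $A_0$. The predictor picks that $z$ with probability $2^{-H}$. Hence such runs have probability at most $2^{H+1-n}$.

3. *Some block $(i',Z_{i'})$ is outside $F_{\tau,\mathbf h_\tau}$.* Step $\tau$ does not touch this block, so $i'\ne i$. Later steps do not touch $(i,Z_i)$. None of the $n$ entries joining these two blocks is therefore read from step $\tau$ on, and some $z$ makes this part of the run an $n$-success for $A_{\tau,\mathbf h_\tau}$. For each fixed $t$, given the state $\mathbf h$ at step $t$, the rest of the run has the law of a run of $A_{t,\mathbf h}$. It admits such a $z$ with probability at most $2^{H+1-n}$. Summing over $t$ gives $L2^{H+1-n}$.

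All three bounds are $o(1/n)$, so the remaining event $E'$ has probability at least $1/(2n)$.

Let $\pi(t,\mathbf h)$ be the probability that the state at step $t$ is $\mathbf h$. Let $u(t,\mathbf h)$ be the probability of a $D_*$-success for $A_*$, given that it picks $(t,\mathbf h)$. Then

$$\sum_{t,\mathbf h}\pi(t,\mathbf h)=L,\qquad\sum_{t,\mathbf h}u(t,\mathbf h)\le L\,2^{w+1-D_*}.\tag{5}$$

We bound $\mu(t,\mathbf h)=P(E',\ \tau=t,\ \mathbf h_\tau=\mathbf h)$ in two ways. On this event, all blocks of the uniform vector $Z$ belong to $F_{t,\mathbf h}$. Therefore

$$\mu(t,\mathbf h)\le\Lambda^{5B}2^{-H}.\tag{6}$$

On the same event, the run from step $t$ touches all blocks of $Z$. Given this part of the run, $A_*$ picks that value of $z$ with probability at least $q^{-B}$.

This choice is a $D_*$-success. Indeed, $(i,Z_i)$ is outside $F_*$ and is not touched after step $t$. A coordinate is thus open unless all $B-1$ of its terms touching that block are among the at most $w$ entries read at step $t$. This excludes at most $w/(B-1)$ coordinates. Runs from $(t,\mathbf h)$ that admit such a choice have probability at most $q^Bu(t,\mathbf h)$, so

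$$\mu(t,\mathbf h)\le\pi(t,\mathbf h)\,\Lambda^{2B}\,u(t,\mathbf h).\tag{7}$$

Take the geometric mean of eq. 6 and 7, sum over $(t,\mathbf h)$, and apply Cauchy–Schwarz with eq. 5:

$$\frac1{4n^2}\le\Big(\sum_{t,\mathbf h}\mu(t,\mathbf h)\Big)^2\le\Lambda^{7B}\,2^{-H}\,L^2\,2^{w+1-D_*}.$$

Taking logarithms,

$$w\ge n+H-\frac{w}{B-1}-(7B+2)\log\Lambda-2\log n-3.$$

Our choice of parameters gives

$$H\ge\theta n-\frac{\delta n}{12},\qquad\frac w{B-1}\le\frac{4b}\theta\le\frac{\delta n}6,\qquad(7B+2)\log\Lambda\le\frac{2\delta n}5.$$

Hence $w\ge(1+\theta-0.65\,\delta)n-O(\log n)$, which contradicts the definition of $w$.

Every member of $\mathcal N$ is thus at distance more than $1-1/n$ from the law of $G(Z)$. Passing to an arbitrary network by Lemma 4, and from $G(Z)$ to $p_n$, loses at most $2/n$. □

The upper and lower bounds now meet.

**Theorem 4** (Critical width)**.** *For every $\alpha>0$, there are smooth activation functions $\varphi_1$ and $\varphi_2$, uniformly within $\alpha$ of $\mathrm{sigm}$, with the following properties.*

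1. *Use $\varphi_1$ and let $0<\delta<\theta\le1$. Consider sequences of targets with $H_{1/n}\le\theta n$ generated by directed networks of bounded depth and polynomial size. All of them are approximated within $3/n$ by DBNs of width $(1+\theta)n+O(\log^2n)$ and polynomial depth. For some of them, DBNs of width $(1+\theta-\delta)n$ need depth $n^{\Omega(\log n)}$ to come closer than $1-3/n$.*
2. *Use $\varphi_2$ and let $0<\delta<1$. Some targets generated by five-layer networks of polynomial size are approximated within $1/n$ at width $2n$ and polynomial depth. At width $(2-\delta)n$, coming closer than $1-3/n$ to them requires depth $2^{\Omega(n)}$.*

*Proof.* We may assume $\alpha\le1/4$. For the lower bounds it is enough to treat rational $\theta$ and $\delta$, so almost every choice of tables serves for all of them.

For $\varphi_1$, take $\alpha_r=\alpha2^{-\sqrt r}$. Its resolution is $O(j^2)$, so Theorem 1 with the largest allowed $k$ gives the upper bound. For the lower bound, use Theorem 3 with $b=\lceil\log^2n\rceil$. Then $1/\alpha_r=n^{O(1)}$, so the network generating $p_n$ has polynomial size.

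For $\varphi_2$, take $\alpha_r=\alpha/r$, $\theta=1$ and $b=\lfloor\delta n/24\rfloor$. Theorem 3 gives the lower bound. For the upper bound, store $Z$, read each term of eq. 4 as the OR of $M$ successive draws, and add it modulo 2 to its output register. This uses $H+n+O(1)\le2n$ registers. □

## 5 Simulation at Width $n$

From now on, $\varphi=\mathrm{sigm}$. Some models can be sampled by changing one visible bit at a time, as along a Gray code. They need no seed, but computing each change requires some work space. We find it in a rarely occupied face of the cube. This has the spirit of computing with a full memory (Buhrman *et al.*, 2014), and uses only Lemma 2.

A *$(c,T)$-routine* is a program of $T\ge1$ gates and coins that reads $\mathbf x$ without changing it. It has $c\ge1$ work registers, initially zero, and leaves its result in one of them.

**Lemma 6.** *Let $\mu$ be a distribution on $\{0,1\}^n$, and let $\mu'$ result from overwriting $x_i$ with the result of a $(c,T)$-routine. If $0<\eta<1$ and $n\ge c+1+\lceil\log(1/\eta)\rceil$, then $O(2^cT/\eta)$ layers of width $n$ take $\mu$ to within $\eta$ of $\mu'$.*

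*Proof.* Choose disjoint sets of coordinates $C$ and $D$, avoiding $i$, of sizes $c$ and $\lceil\log(1/\eta)\rceil$. Some face $V=\{\mathbf x_D=v\}$ has $\mu(V)\le\eta$. For each value $u$ of $(\mathbf x_C,\mathbf x_D)$ with $u_D\ne v$, perform the following round.

- On the face defined by $u$, overwrite $(\mathbf x_C,\mathbf x_D)$ with $(0,v)$.
- On $V$, run the routine with work registers $C$, substituting the constants $u$ for its readings of $\mathbf x_C$ and $\mathbf x_D$. Copy the result to $x_i$.
- On $V$, overwrite $(\mathbf x_C,\mathbf x_D)$ with $u$.

A vector starting outside $V$ takes part in exactly one round and receives the correct update. There are at most $2^{c+1}/\eta$ rounds, each of $O(T)$ layers. □

Hinton *et al.* (2006) unroll the Gibbs sampler of an RBM into a directed network, which is as wide as the RBM. We can remove the wide layers.

**Theorem 5** (Narrow simulation of RBMs)**.** *Let $p$ be the visible distribution of an RBM with $n$ visible units, $m\ge1$ hidden units and arbitrary weights. Let $\gamma$ be the spectral gap of its Gibbs sampler $\mathbf x\to\mathbf h\to\mathbf x$. For $0<\varepsilon<1/2$, some DBN of width $n$ and depth $(nm/(\gamma\varepsilon))^{O(1)}$ is within $\varepsilon$ of $p$.*

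*Proof.* We first pass to single-bit updates by a standard comparison. For $f$ of mean zero in $L^2(p)$,

$$\gamma\|f\|^2\le\mathbb E\,\mathrm{Var}(f\mid\mathbf h)\le\sum_i\mathbb E\,\mathrm{Var}(f\mid\mathbf h,\mathbf x_{-i})\le\sum_i\mathbb E\,\mathrm{Var}(f\mid\mathbf x_{-i}).$$

The first inequality is the variational form of the gap. The second is the Efron–Stein inequality, since the visible units are independent given $\mathbf h$. The third is the law of total variance.

Let $P_if=\mathbb E[f\mid\mathbf x_{-i}]$. The last sum equals $\sum_i(\|f\|^2-\|P_if\|^2)$, so some $i$ satisfies $\|P_if\|^2\le(1-\gamma/n)\|f\|^2$. Resampling $x_i$ from $p(\cdot\mid\mathbf x_{-i})$ turns the density $1+f$ into $1+P_if$. Start at a most likely vector, for which $\|f\|^2\le2^n$. Some fixed sequence of

$$N=\big\lceil(n/\gamma)\big(n+2\ln(1/\varepsilon)\big)\big\rceil$$

updates then reaches $\|f\|\le\varepsilon$, hence distance at most $\varepsilon/2$ from $p$.

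Put $\eta=\varepsilon/(5N)$. An update sets $x_i=1$ with probability $\mathrm{sigm}(\Delta)$. Here $\Delta$ is a constant plus $2m$ terms $\pm\ln(1+e^a)$, each with $a$ affine in $\mathbf x_{-i}$. Write

$$\ln(1+e^a)=a\mathbf 1_{a>0}+\ln(1+e^{-|a|}).$$

The first term is a linear combination of the threshold functions $\mathbf 1_{a>0}$ and $x_l\mathbf 1_{a>0}$. The second is bounded and monotone on each side of 0, so it is within $\eta/m$ of a combination of $O(m/\eta)$ indicators of half-lines. Thus $\Delta$ is within $2\eta$ of an affine combination $\Delta'$ of $(nm/\eta)^{O(1)}$ threshold functions.

Let $J=2^{\lceil\log(1/\eta)\rceil}$. Pick $u\in\{1,\dots,J\}$ with fair coins, and return 1 if $\Delta'>\mathrm{sigm}^{-1}((u-\frac12)/J)$. The probability of returning 1 is within $\eta$ of $\mathrm{sigm}(\Delta)$. For each $u$, the test is a threshold function of threshold functions. Evaluate all $J$ tests in turn by Lemma 1 and keep the selected one. This is a routine with $2^cT=(nm/\eta)^{O(1)}$.

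Apply Lemma 6 to each update, taking for $\mu$ the law of the exact chain before that update. Layers do not increase distances, so the final error is at most $\varepsilon/2+2N\eta<\varepsilon$. If $n$ is too small for Lemma 6, then $2^n=O(2^c/\eta)$ and Lemma 2 generates $p$ directly. □

The unrestricted problem of sampling from an RBM is computationally hard (Long and Servedio, 2010), so a dependence on some quantity such as $\gamma$ is to be expected.

Lemma 6 also explains why section 4 modifies the activation function.

**Proposition 1.** *If $\mathrm{PP}\subseteq\mathrm{L/poly}$, then every directed logistic network of polynomial size is approximated, to any inverse polynomial error, by a DBN of width $n$ and polynomial depth.*

*Proof.* The map $\Phi$ of section 3.3 has a Boolean circuit of polynomial size, because each unit is a threshold function once $U_v$ is fixed. Let $q$ be the law of its output. Deciding whether $q(x_1,\dots,x_{i-1},1)>u\,q(x_1,\dots,x_{i-1})$ for a dyadic $u$ amounts to comparing two counts, which is in PP.

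Under the hypothesis, this test has branching programs of polynomial size, hence routines with $c=O(\log n)$ and $T=n^{O(1)}$. Choose $u$ with $O(\log n)$ coins and apply Lemma 6 for $i=1,\dots,n$. This samples the successive conditionals of $q$ to inverse polynomial accuracy. □

## 6 Compact discriminative model

A classifier must be correct on all inputs, so no face may be sacrificed. Le Roux and Bengio (2010) merge the inputs of one class, one vector per layer. We observe that merged vectors leave vacant states behind, and that a vacant face can serve as work space to empty a face twice as large.

**Theorem 6** (Compact discriminators)**.** *If a $(c,T)$-routine without coins computes $f:\{0,1\}^n\to\{0,1\}$, then a threshold network of width $n$ and depth $O(n2^cT)$ computes $f$ exactly. In particular, width $n$ suffices with depth:*

- *$O(nS^2)$ for a Boolean formula of size $S$;*
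- *$s^{O(d)}$ for a threshold network with $d$ layers and $s$ units, inputs included;*
- *$Sn^{O(1)}$ for a stack of $S$ perceptrons that each see the input and the previous perceptron, as in Rojas (2003).*

*Proof.* We may assume that $n\ge2$ and that $f$ is not constant. Choose neighbors $\mathbf a_0,\mathbf a_1$ with $f(\mathbf a_0)=0$ and $f(\mathbf a_1)=1$. We shall send every input $\mathbf x$ to $\mathbf a_{f(\mathbf x)}$, after which one unit reads off the answer. Jumps and gates are exact with threshold units. If $c\ge n$, one jump per input suffices, so assume $c<n$.

Order the coordinates so that $\mathbf a_0$ and $\mathbf a_1$ agree in the first, and pick a vector $\mathbf o$ that differs from them there. Let $V_j$ be the face through $\mathbf o$ whose last $j$ coordinates are free. Then $V_{n-1}$ contains neither $\mathbf a_0$ nor $\mathbf a_1$. Empty $V_c$ with $2^c$ jumps, sending each of its vectors to its destination.

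Suppose that $c\le j<n$ and that $V_j$ has been emptied. Split $V_{j+1}\setminus V_j$ into $2^c$ faces whose last $j-c$ coordinates are free. Treat each such face $Q$ as follows.

- Jump from $Q$ into $V_j$, setting the first $n-j$ coordinates to those of $\mathbf o$ and the next $c$ to zero.
- Run the routine on $V_j$ with these $c$ coordinates as work registers. The overwritten input bits are constant on $Q$, so their values can be built into the gates.
- With two jumps, send the vectors of $V_j$ to $\mathbf a_0$ or $\mathbf a_1$ according to the result. This empties $V_j$ again.

After $O(2^cT)$ layers, all inputs from $V_{j+1}$ have reached their destination. The destinations themselves are disturbed only when $j=n-1$, and each is then returned to itself. Repeating up to $V_n$ gives depth $O(n2^cT)$.

A formula is evaluated with $O(S)$ gates and $\log S+O(1)$ registers, by always treating the larger subformula first. For a threshold network, recursive use of Lemma 1 gives $c=O(d\log s)$ and $T=s^{O(d)}$. For a stack of perceptrons, successive use gives $c=O(\log n)$ and $T=Sn^{O(1)}$. □

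Scaling the weights gives the same result, with arbitrarily small error, for deterministic sigmoidal units.

## 7 Conclusion

Width $n$ makes a DBN universal. We have shown that width $n+H$, and therefore $2n$, gives it a stronger property: it is of polynomial size on every target that a shallow directed network of polynomial size generates. Each unit removed from this width at most doubles our depth bound. For an activation function arbitrarily close to the logistic one, the same width is necessary to leading order. Rapidly mixing RBMs and shallow classifiers need only width $n$.

Unlike the universal constructions, our generative ones have a depth that grows with the accuracy, and we have not optimized the exponents. Three questions remain. Does the lower bound hold for logistic units under a standard cryptographic assumption? Is width $n$ enough when the directed network has a single hidden layer? Can the exponential dependence on $d$ be reduced at width $O(n)$?
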